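# Decentralized Composite Convex Optimization without Stepsize Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kuruzov, Scutari and Gasnikov proved an $\mathcal O(L/k)$ rate for a parameter-free decentralized method for composite convex problems, where $L$ is the largest local smoothness constant met by any agent. Their method computes a network-wide minimum of the stepsizes at every iteration. We show that no agreement on stepsizes is needed, and that $L$ can be removed from the rate. In the proposed algorithm each agent sends one vector per round to its neighbors and backtracks privately. After $k$ rounds the primal-dual gap is $\mathcal O(1/k)$, with a constant that involves no smoothness parameter. By then agent $i$ has evaluated only $\mathcal O(\sqrt{L_ik})$ gradients, where $L_i$ is a local smoothness constant of its own loss. The nonsmooth terms may be private and the losses may have open domains. Lower bounds match both estimates up to absolute constants.

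## I. Introduction

A network of $m$ agents is to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^m u_i(x),\qquad u_i:=f_i+r_i. \tag{P}$$

The loss $f_i$ is convex and locally smooth, and $r_i$ is convex with a computable proximal map. Only agent $i$ has access to them. The agents communicate along the edges of a fixed connected graph, and know neither smoothness constants nor spectral properties of the graph.

For identical $r_i$, Chen, Kuruzov, Scutari and Gasnikov [1] introduced the backtracking method DATOS. Their Theorem 1 states that its iterates are bounded and that an ergodic primal-dual gap after $k$ iterations is at most

$$\frac1k\cdot\frac{8\widetilde R_0^2}{\min\{\alpha_{\rm init},\ \delta/(2L^k)\}}. \tag{1}$$

Here $\widetilde R_0$ is the initial primal-dual distance, $\alpha_{\rm init}$ is the first trial stepsize, $\delta\le1$, and $L^k$ is a smoothness constant along the trajectory of all agents. Every iteration takes one gradient per agent and one global min-consensus. A single badly conditioned loss therefore fixes the stepsize, the number of rounds and the work of every agent. We remove this coupling.

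### A. Main contributions

*1. Algorithm design:* We keep the communication step fixed, and let each agent adapt *how long it uses a gradient*. One gradient may serve for many rounds, or one round may consume many gradients. A private test decides when to compute the next one. No stepsize, flag or other scalar is transmitted.

*2. Convergence guarantees:* Theorem 1 replaces (1) by $8R_0^2/(\alpha k)$, where $\alpha>0$ is arbitrary and $R_0$ is the analogue of $\widetilde R_0$. The table gives the cost of a small gap $\varepsilon$, up to constants and additive logarithms.

| | DATOS [1] | Theorem 1 |
|---|---|---|
| rounds | $L\widetilde R_0^2/\varepsilon$ | $R_0^2/(\alpha\varepsilon)$ |
| gradients of agent $i$ | $L\widetilde R_0^2/\varepsilon$ | $R_0\sqrt{L_i/\varepsilon}$ |
| min-consensus steps | one per round | none |
| nonsmooth terms | identical | private |
| domain of $f_i$ | $\mathbb R^d$ | open |

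The private test still needs a function value in every round. If the global channel of [1] is available, Theorem 2 reduces the function values and the min-consensus steps to $\mathcal O(\varepsilon^{-1/2})$ as well.

*3. Lower bounds:* For two agents and zero-respecting methods, Theorem 3 shows that the gradient count is optimal. It also shows that the rate $1/k$, including its dependence on $\alpha$, is optimal when the $r_i$ are private. When they are identical, the rate is optimal among bounds that do not involve smoothness constants. In that case tuned accelerated methods can have a better dependence on $\varepsilon$, with constants that grow with $L$ (for instance [18], after regularization).

### B. Related works

*1. Adaptive centralized methods:* Accelerated backtracking that halves and doubles the stepsize is due to Nesterov [10]. Adaptive proximal steps under local smoothness are analyzed in [12], and parameter-free gradient sliding in [13]. Applied to (P), these methods need network-wide quantities to select their steps. We borrow the weights of [10] and the averaging scheme of Auslender and Teboulle [11].

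*2. Adaptive decentralized methods:* Backtracking with min-consensus was proposed in [4] for smooth strongly convex problems. The closest work to ours is the extended version [2] of [1]. It allows private $r_i$, and proves convergence of the iterates and an $\mathcal O(1/k)$ rate using global or local min-consensus. It also gives linear rates under further assumptions, which we do not consider.

The methods in [3], [5], [6], [7] coordinate their stepsizes through sums, minima or maxima of scalars. All of these evaluate a gradient at every agent in every round. Per-agent adaptive stepsizes appear in [8], for problems without a nonsmooth term. NIDS [9] allows different stepsizes, but chooses them from known smoothness constants.

*3. Sliding methods:* Reusing a gradient over several steps, with two proximal terms, is Lan's gradient sliding [14]. Lan, Ouyang and Zhou [15] obtain $\mathcal O(\varepsilon^{-1/2})$ gradients and $\mathcal O(\varepsilon^{-1})$ rounds. They use a known global smoothness constant and one schedule for all agents. Prescribed unequal time scales are studied in [16]. In our method each agent finds its own schedule online, under local smoothness, and never reveals it.

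## II. Algorithm Design

**Assumption 1.** (i) Each $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. Its domain is open, and $\nabla f_i$ exists and is locally Lipschitz there. (ii) Each $r_i$ is proper, convex and lower semicontinuous. (iii) Some $x^*$ satisfies $0\in\sum_i(\nabla f_i(x^*)+\partial r_i(x^*))$.

**Assumption 2.** The graph is undirected and connected. The gossip matrix $\widetilde W$ is symmetric and doubly stochastic, and its off-diagonal entries are positive exactly on the edges.

In the setting of [1], condition (iii) just says that a minimizer exists, which the saddle point in [1, Theorem 1] also requires. Condition (i) admits log-determinant and Poisson losses, which are not finite on the whole space.

### A. A primal-dual algorithm with two clocks

Stack the agents' vectors as rows of $\mathbf X\in\mathbb R^{m\times d}$, and use the Frobenius norm. Put

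$$W:=\tfrac14(3I+\widetilde W),\qquad B:=(I-W)^{1/2},\qquad \|\mathbf X\|_W^2:=\langle W\mathbf X,\mathbf X\rangle .$$

Then $\frac12I\preceq W\preceq I$, and $B\mathbf X=0$ exactly when all rows of $\mathbf X$ agree. The Lagrangian of (P) is

$$\mathcal L(\mathbf X,\mathbf Y):=U(\mathbf X)+\langle\mathbf Y,B\mathbf X\rangle,\qquad U(\mathbf X):=\sum_iu_i(x_i). \tag{2}$$

By Assumption 1(iii) it has a saddle point $(\mathbf X^*,\mathbf Y^*)$. For any saddle point, $\mathbf X^*=\mathbf 1(x^*)^\top$ with $x^*$ a solution of (P), and the rows $p_i^*$ of $B\mathbf Y^*$ satisfy $-p_i^*-\nabla f_i(x^*)\in\partial r_i(x^*)$. We write $U^*:=U(\mathbf X^*)$.

If the proximal map of the whole $u_i$ were available, one could run the method of Chambolle and Pock [17] with any $\alpha>0$:

$$\mathbf P^k=\mathbf D^{k-1}+\tfrac1\alpha(I-W)\mathbf X^{k-1}, \tag{3a}$$

$$x_i^k=\operatorname{prox}_{\alpha u_i}(x_i^{k-1}-\alpha p_i^k), \tag{3b}$$

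$$\mathbf D^k=\mathbf D^{k-1}+\tfrac1\alpha(I-W)\mathbf X^k. \tag{3c}$$

Approximating (3b) would take an inner solve in every round. We keep (3a) and (3c) and replace (3b). Fix an agent and drop its index.

Let round $k$ occupy the interval $(\alpha(k-1),\alpha k]$ of a virtual time axis. The agent builds a piecewise constant path $z(\cdot)$ and sets

$$x^k:=\frac1\alpha\int_{\alpha(k-1)}^{\alpha k}z,\qquad \bar x(s):=\frac1s\int_0^sz,\qquad \bar x(0):=x^0. \tag{4}$$

The agent also divides the same axis into private *blocks*, unrelated to the rounds. A block opened at time $A$ with stepsize $\lambda$ has a planned length $a>0$, a center $w$ and a query point $y$, given by

$$a^2=\lambda(A+a),\qquad w=v(A),\qquad y=\frac{A\bar x(A)+aw}{A+a}, \tag{5}$$

with $v$ defined in (7). Throughout the block, $f$ is replaced by $\ell(\cdot):=f(y)+\langle\nabla f(y),\cdot-y\rangle$. Where the block overlaps round $k$, the path takes the value

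$$z=\arg\min_x\Big\{\ell(x)+r(x)+\langle p^k,x\rangle+\frac{\|x-x^{k-1}\|^2}{2\alpha}+\frac{\|x-w\|^2}{2a}\Big\}. \tag{6}$$

This costs one proximal step on $r$. Viewing $a,w,\ell$ as piecewise constant in time, define

$$v(s):=x^0+\int_0^s\frac{z-w}{a},\qquad Q(s):=\int_0^s\Big(\ell(z)+\frac{\|z-w\|^2}{4a}\Big). \tag{7}$$

The agent advances its clock to time $s$ only if

$$s\,f(\bar x(s))\le Q(s). \tag{8}$$

We will see that a block may be abandoned at any time at which (8) holds. Hence backtracking never has to withdraw a message already sent.

### B. A decentralized implementation

**Algorithm 1 (network iteration).**

*Data:* any $\alpha>0$, any private $\lambda_i^0>0$, and $\mathbf D^0=0$. The point $x_i^0$ is arbitrary if $\operatorname{dom}f_i=\mathbb R^d$, and lies in $\operatorname{dom}u_i$ otherwise.

For $k=1,2,\dots$:

- **(S.1)** Compute $\mathbf P^k$ by (3a).
- **(S.2)** Each agent obtains $x_i^k$ from Algorithm 2.
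- **(S.3)** Exchange $x_i^k$ with the neighbors and compute $\mathbf D^k$ by (3c).

**Algorithm 2 (one agent, round $k$).**

The variables persist between rounds. Initially $s=Q=0$, $\bar x=v=x^0$, $\lambda=\lambda^0$, and no block is open. To *reject* means to discard the current trial, close the block, halve $\lambda$ and return to (L.1). Steps accepted earlier are kept.

While $s<\alpha k$:

- **(L.1)** If no block is open, open one at $A=s$ using (5). Reject if $f(y)=+\infty$; otherwise evaluate $\nabla f(y)$. If a block is already open, skip this step.
- **(L.2)** *Trial.* Compute $z$ by (6), and set
$$h=\min\{\alpha k,A+a\}-s,\quad \bar x^+=\frac{s\bar x+hz}{s+h},\quad Q^+=Q+h\Big(\ell(z)+\frac{\|z-w\|^2}{4a}\Big).$$
- **(L.3)** Reject if $(s+h)f(\bar x^+)>Q^+$. Otherwise let the path equal $z$ on $(s,s+h]$, and set
$$(s,\bar x,Q,v)\leftarrow\big(s+h,\ \bar x^+,\ Q^+,\ v+\tfrac ha(z-w)\big).$$
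- **(L.4)** If $s=A+a$, the block is *complete*. Close it and double $\lambda$.

Return $x^k$ from (4).

*On communication:* The product $(I-W)\mathbf X^k$ from (S.3) is reused in the next (S.1). Each agent therefore sends one vector per round and nothing else.

### C. Convergence guarantees

Define

$$\mathbf Y^k:=\frac1\alpha B\sum_{t=1}^k\mathbf X^t,\qquad \overline{\mathbf X}^k:=\frac1k\sum_{t=1}^k\mathbf X^t,\qquad \overline{\mathbf Y}^k:=\frac1k\sum_{t=1}^k\mathbf Y^t.$$

Then $\mathbf D^k=B\mathbf Y^k$, and the rows of $\overline{\mathbf X}^k$ are the local variables $\bar x_i(\alpha k)$. For a saddle point, let

$$R_0^2:=2\|\mathbf X^0-\mathbf X^*\|^2+\alpha^2\|\mathbf Y^*\|^2,\qquad \mathcal B:=\{(\mathbf Z,\mathbf Y):2\|\mathbf Z-\mathbf X^*\|^2+\alpha^2\|\mathbf Y-\mathbf Y^*\|^2\le9R_0^2\}. \tag{9}$$

As in [1], [17], we use the partial gap

$$\mathcal G^k:=\sup_{(\mathbf Z,\mathbf Y)\in\mathcal B}\big\{\mathcal L(\overline{\mathbf X}^k,\mathbf Y)-\mathcal L(\mathbf Z,\overline{\mathbf Y}^k)\big\}.$$

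Let $n_i(k)$ be the number of blocks opened by agent $i$ in the first $k$ rounds. Opening a block costs at most one evaluation of $f_i$ and $\nabla f_i$. Every trial closes a block or ends a round, so there are at most $k+n_i(k)$ trials. Each costs one proximal step and one value of $f_i$.

**Theorem 1.** *Under Assumptions 1–2, every round of Algorithm 1 terminates, and the following hold for every saddle point.*

**(a)** *For all $k\ge0$, $\;2\|\mathbf X^k-\mathbf X^*\|^2+\alpha^2\|\mathbf Y^k-\mathbf Y^*\|^2\le4R_0^2$.*

**(b)** *For all $k\ge1$,*

$$\mathcal G^k\le\frac{8R_0^2}{\alpha k}, \tag{10}$$

$$|U(\overline{\mathbf X}^k)-U^*|\le\frac1k\Big(\frac{\|\mathbf X^0-\mathbf X^*\|^2}{\alpha}+2\alpha\|\mathbf Y^*\|^2\Big),\qquad \|B\overline{\mathbf X}^k\|\le\frac{2R_0}{k}. \tag{11}$$

**(c)** *All rows of $\overline{\mathbf X}^k$ converge to the same solution $x^\infty$ of (P).*

**(d)** *Let $L_i^\infty$ be the infimum of the Lipschitz constants of $\nabla f_i$ over neighborhoods of $x^\infty$. Then*

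$$\limsup_{k\to\infty}\frac{n_i(k)}{\sqrt{\alpha k}}\le8\sqrt{L_i^\infty}. \tag{12}$$

*If $\operatorname{dom}f_i=\mathbb R^d$, and $L_i>0$ is a Lipschitz constant of $\nabla f_i$ on $\{x:\|x-x^*\|\le6R_0\}$, then for all $k\ge1$*

$$n_i(k)\le8\sqrt{\alpha L_ik}+2\,|\log_2(2\lambda_i^0L_i)|+2. \tag{13}$$

The gap in (1) refers to a different splitting of (P), but the constants can be compared. Run DATOS with the same $W$ and $\mathbf X^0$, and let $\alpha^0$ be its first accepted stepsize. The second block of its dual variable starts at zero and has optimal value $-W^{1/2}\mathbf Y^*$. For $\alpha=\alpha^0$ this gives $R_0^2\le2\widetilde R_0^2$. Since $\alpha^0$ is at least the minimum in (1), the bound (10) is then at most twice (1). Unlike (1), it does not deteriorate when larger curvature is met later.

Moreover, $\alpha$ need not be small. Whatever its parameters, (1) is at least $16L^k\|\mathbf X^0-\mathbf X^*\|^2/k$, whereas (10) has no such floor. The choice of $\alpha$ affects the constant, and Section IV shows that this trade-off is unavoidable.

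By (12), the long-run number of gradients of an agent is governed by the curvature of its own loss at the limit point. An agent that knows a global smoothness constant $L_i$ of its own loss may fix $\lambda=1/(2L_i)$ and omit all function evaluations. This follows from Lemma 4(i) below.

### D. Proof of Theorem 1

Call the values taken by an agent's clock $s$ its *nodes*. Inequality (8) holds at every node. Terms multiplied by $s$ are read as zero at $s=0$. Until termination is proved, all statements concern the nodes, trials and rounds that the algorithm actually reaches.

For one agent and $\xi\in\operatorname{dom}u$, define

$$\Gamma(s;\xi):=\|x^0-\xi\|^2+\int_0^s\frac{\|z-\xi\|^2-\|w-\xi\|^2}{a},$$

$$\Phi(s;\xi):=Q(s)+\int_0^sr(z)-s\,u(\xi)+\tfrac12\Gamma(s;\xi).$$

**Lemma 1.** *Inside every accepted step of round $k$,*

$$\frac{d\Phi}{ds}+\langle p^k,z-\xi\rangle+\frac{\|z-w\|^2}{4a}\le\frac1\alpha\langle x^{k-1}-z,z-\xi\rangle. \tag{14}$$

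*At every node,*

$$\Phi(s;\xi)\ge s\big(u(\bar x(s))-u(\xi)\big)+\tfrac12\Gamma(s;\xi),\qquad \Gamma(s;\xi)\ge\|v(s)-\xi\|^2. \tag{15}$$

*Proof.* Optimality in (6) and $\ell\le f$ give

$$\ell(z)+r(z)-u(\xi)+\langle p^k,z-\xi\rangle\le\tfrac1\alpha\langle x^{k-1}-z,z-\xi\rangle+\tfrac1a\langle w-z,z-\xi\rangle .$$

Substituting $2\langle w-z,z-\xi\rangle=\|w-\xi\|^2-\|z-\xi\|^2-\|z-w\|^2$ gives (14).

The first inequality in (15) follows from (8) and Jensen's inequality for $r$. For the second, argue by induction over blocks. Suppose it holds at the opening time $A$, and let $s=A+b$ with $b\le a$. Since $v(s)=(1-\frac ba)w+\frac1a\int_A^sz$, convexity gives

$$\Gamma(s;\xi)\ge\Big(1-\frac ba\Big)\|w-\xi\|^2+\frac1a\int_A^s\|z-\xi\|^2\ge\|v(s)-\xi\|^2. \tag{16}$$

This completes the induction. ∎

For $\mathbf Z\in\operatorname{dom}U$ with rows $\xi_i$, and any $\mathbf Y$, define

$$E^k(\mathbf Z,\mathbf Y):=\sum_i\Phi_i(\alpha k;\xi_i)+\alpha\sum_{t=1}^k\big(\langle\mathbf Y,B\mathbf X^t\rangle-\langle\mathbf Y^t,B\mathbf Z\rangle\big)+\tfrac12\|\mathbf X^k-\mathbf Z\|_W^2+\tfrac{\alpha^2}2\|\mathbf Y^k-\mathbf Y\|^2 .$$

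Note that $E^0(\mathbf Z,\mathbf Y)\le\|\mathbf X^0-\mathbf Z\|^2+\frac{\alpha^2}2\|\mathbf Y\|^2$.

**Lemma 2.** *After every completed round $k\ge1$,*

$$E^k+\sum_i\int_{\alpha(k-1)}^{\alpha k}\frac{\|z_i-w_i\|^2}{4a_i}\le E^{k-1}, \tag{17}$$

$$E^k\ge\alpha k\big[\mathcal L(\overline{\mathbf X}^k,\mathbf Y)-\mathcal L(\mathbf Z,\overline{\mathbf Y}^k)\big]+\tfrac12\|\mathbf X^k-\mathbf Z\|_W^2+\tfrac{\alpha^2}2\|\mathbf Y^k-\mathbf Y\|^2. \tag{18}$$

*Proof.* The right side of (14) is concave in $z$, so its integral over round $k$ is at most $\langle x^{k-1}-x^k,x^k-\xi\rangle$. Sum over the agents and use

$$\alpha\mathbf P^k=\alpha B\mathbf Y^k+B^2(\mathbf X^{k-1}-\mathbf X^k).$$

Let $\Delta\Phi$ be the increment of $\sum_i\Phi_i$ over the round, and let $J$ be the sum of integrals in (17). We obtain

$$\Delta\Phi+J+\alpha\langle\mathbf Y^k,B(\mathbf X^k-\mathbf Z)\rangle\le\langle W(\mathbf X^{k-1}-\mathbf X^k),\mathbf X^k-\mathbf Z\rangle\le\tfrac12\|\mathbf X^{k-1}-\mathbf Z\|_W^2-\tfrac12\|\mathbf X^k-\mathbf Z\|_W^2 .$$

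Since $B\mathbf X^k=\alpha(\mathbf Y^k-\mathbf Y^{k-1})$, we also have

$$\alpha\langle\mathbf Y^k-\mathbf Y,B\mathbf X^k\rangle\ge\tfrac{\alpha^2}2\big(\|\mathbf Y^k-\mathbf Y\|^2-\|\mathbf Y^{k-1}-\mathbf Y\|^2\big).$$

The last two displays give (17). Inequality (18) follows from (15). ∎

Local smoothness is useful only if we also control the path inside a round, including trials that may be rejected. For one agent let

$$g^*:=\nabla f(x^*),\qquad \varphi(x):=f(x)-f(x^*)-\langle g^*,x-x^*\rangle\ge0 .$$

**Lemma 3.** *At every node $s$,*

$$2s\,\varphi(\bar x(s))+\|v(s)-x^*\|^2\le R_0^2,\qquad \|\bar x(s)-x^*\|\le3R_0. \tag{19}$$

*If the node lies in round $k\ge2$, then $\|\bar x(s)-\bar x(\alpha(k-1))\|\le3R_0/(k-1)$. Every trial point, accepted or not, satisfies*

$$\|z-x^*\|\le R_0+a\|\nabla f(y)-g^*\|. \tag{20}$$

*Proof.* Put $\Psi(s):=\Phi(s;x^*)+\int_0^s\langle p^*,z-x^*\rangle$. Since $-p^*-g^*\in\partial r(x^*)$, inequality (15) gives, at every node,

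$$2\Psi(s)\ge2s\,\varphi(\bar x(s))+\Gamma(s;x^*)\ge0. \tag{21}$$

By (17), for $t=0$ and after every completed round $t$,

$$2\sum_i\Psi_i(\alpha t)+\|\mathbf X^t-\mathbf X^*\|_W^2+\alpha^2\|\mathbf Y^t-\mathbf Y^*\|^2=2E^t(\mathbf X^*,\mathbf Y^*)\le R_0^2. \tag{22}$$

In particular, $\|x^t-x^*\|\le\sqrt2R_0$.

Consider round $k$, and let $e:=x^{k-1}-x^*-\alpha(p^k-p^*)$. This vector is a row of

$$W(\mathbf X^{k-1}-\mathbf X^*)-\alpha B(\mathbf Y^{k-1}-\mathbf Y^*).$$

The matrix $[W^{1/2},-B]$ has orthonormal rows, because $W+B^2=I$. Hence

$$\|e\|^2\le\|\mathbf X^{k-1}-\mathbf X^*\|_W^2+\alpha^2\|\mathbf Y^{k-1}-\mathbf Y^*\|^2,$$

and (22) gives $2\Psi(\alpha(k-1))+\|e\|^2\le R_0^2$. By (14),

$$\frac{d\Psi}{ds}\le\frac1\alpha\langle e-(z-x^*),z-x^*\rangle\le\frac{\|e\|^2-\|z-x^*\|^2}{2\alpha}.$$

Integrating up to a node $s$ of round $k$ yields

$$2\Psi(s)+\frac1\alpha\int_{\alpha(k-1)}^s\|z-x^*\|^2\le R_0^2 .$$

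With (21) and (15), this proves the first bound in (19). By Cauchy–Schwarz it also gives $\int_{\alpha(k-1)}^s\|z-x^*\|\le\alpha R_0$.

For $k\ge2$, both claims about $\bar x(s)$ follow from this integral bound, from $\|\bar x(\alpha(k-1))-x^*\|\le\sqrt2R_0$, and from $s\ge\alpha(k-1)$. In round 1, an accepted step that ends before time $\alpha$ is an entire complete block, so its $z$ equals the new $v$. Thus $\|\bar x(s)-x^*\|\le R_0$ at nodes $s<\alpha$, while $\bar x(\alpha)=x^1$.

Finally, monotonicity of $\partial r$ between $z$ and $x^*$ gives

$$\Big(\frac1\alpha+\frac1a\Big)\|z-x^*\|\le\frac{\|e\|}{\alpha}+\frac{\|w-x^*\|+a\|\nabla f(y)-g^*\|}{a}.$$

Since $\|e\|\le R_0$ and $\|w-x^*\|\le R_0$, (20) follows. ∎

Consider a trial that would advance the clock to $A+b$. Extend the path by the trial value, and put

$$\tilde z:=\frac1b\int_A^{A+b}z,\qquad \tilde x:=\frac{A\bar x(A)+a\tilde z}{A+a},\qquad \mu:=\frac a{A+a}.$$

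By (5), $\mu a=\mu^2(A+a)=\lambda$.

**Lemma 4.**

*(i) The trial is accepted if $[y,\tilde x]\subset\operatorname{dom}f$ and $\nabla f$ is $L$-Lipschitz on this segment, with $\lambda L\le\frac12$.*

*(ii) If $\operatorname{dom}f_i=\mathbb R^d$, no block of agent $i$ with $\lambda L_i\le\frac12$ is rejected.*

*(iii) Let $A>0$. Suppose $\nabla f$ is $L$-Lipschitz on a closed ball of radius $\eta$ about $\bar x(A)$ contained in $\operatorname{dom}f$. The block is not rejected if*

$$\lambda L\le\tfrac12,\qquad 6R_0\sqrt{\lambda/A}+\lambda\|\nabla f(\bar x(A))-g^*\|\le\eta. \tag{23}$$

*Proof.* (i) With $\theta:=b/a\in(0,1]$,

$$(A+b)\bar x^+=(1-\theta)A\,\bar x(A)+\theta(A+a)\,\tilde x,$$

and the two weights sum to $A+b$. The function $f-\ell$ is convex and nonnegative, and $\tilde x-y=\mu(\tilde z-w)$. Therefore

$$(A+b)(f-\ell)(\bar x^+)\le A(f-\ell)(\bar x(A))+\theta\,\frac{\lambda L}2\|\tilde z-w\|^2\le A(f-\ell)(\bar x(A))+\int_A^{A+b}\frac{\|z-w\|^2}{4a}.$$

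Add the identity $(A+b)\ell(\bar x^+)=A\ell(\bar x(A))+\int_A^{A+b}\ell(z)$ and use (8) at time $A$. The result is $(A+b)f(\bar x^+)\le Q^+$.

(ii) Let $y':=(A\bar x(A)+ax^*)/(A+a)$. By (19), both $y$ and $y'$ are within $3R_0$ of $x^*$. So

$$a\|\nabla f(y)-\nabla f(y')\|\le\lambda L_i\|w-x^*\|\le R_0/2 .$$

The point $y'-\nabla\varphi(y')/L_i$ is within $6R_0$ of $x^*$. The descent lemma and $\varphi\ge0$ then give $\|\nabla\varphi(y')\|^2\le2L_i\varphi(y')$. By convexity of $\varphi$ and (19),

$$a^2\|\nabla f(y')-g^*\|^2\le2\lambda L_i(A+a)\varphi(y')\le A\varphi(\bar x(A))\le R_0^2/2 .$$

By (20), every trial point of the block is within $3R_0$ of $x^*$. The same then holds for $\tilde x$, and (i) applies.

(iii) We have $\mu\le\sqrt{\lambda/A}$ and $\|y-\bar x(A)\|\le4\mu R_0\le\eta$, so $y\in\operatorname{dom}f$. By (19) and (20),

$$\|\tilde x-\bar x(A)\|\le4\mu R_0+\lambda\|\nabla f(y)-g^*\|\le6\mu R_0+\lambda\|\nabla f(\bar x(A))-g^*\|\le\eta .$$

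Again (i) applies. ∎

**Lemma 5.** *Suppose that, starting from a block with stepsize $\lambda'$, no block with $\lambda\le\lambda_*$ is rejected. Then all these blocks have $\lambda\ge\min\{\lambda',\lambda_*/2\}$. The number of them opened before time $S$ is at most*

$$2\sqrt{8S/\lambda_*}+2\,|\log_2(\lambda'/\lambda_*)|+2 .$$

*Proof.* The stepsize doubles until it exceeds $\lambda_*/2$, and stays above $\lambda_*/2$ afterwards. So at most $\log_2^+(\lambda_*/\lambda')$ blocks have $\lambda\le\lambda_*/2$, where $\log_2^+:=\max\{\log_2,0\}$. Every other complete block increases $\sqrt s$ by

$$\sqrt{A+a}-\sqrt A\ge\frac a{2\sqrt{A+a}}=\frac{\sqrt\lambda}2\ge\sqrt{\lambda_*/8}.$$

Take any finite initial sequence of the blocks opened before $S$, and omit its last member. If $N_c$ of the remaining blocks are complete, then

$$N_c\le\sqrt{8S/\lambda_*}+\log_2^+(\lambda_*/\lambda').$$

Let $N_r$ be the number rejected. The stepsize after a rejection exceeds $\lambda_*/2$, so $N_r\le N_c+1+\log_2^+(\lambda'/\lambda_*)$. The sequence has $N_c+N_r+1$ members, and the bound follows. ∎

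*Termination.* If $\operatorname{dom}f=\mathbb R^d$, Lemma 4(ii) supplies the hypothesis of Lemma 5.

Otherwise, consider first the blocks opened at $A=0$. They have $a=\lambda$, $y=x^0$ and

$$\tilde x=z=\operatorname{prox}_{\gamma r}\big(x^0-\gamma(p^1+\nabla f(x^0))\big),\qquad \gamma=\frac{\alpha\lambda}{\alpha+\lambda}.$$

Since $x^0\in\operatorname{dom}r$, this point tends to $x^0$ as $\lambda\to0$. By Lemma 4(i) a first step is eventually accepted, ending at some $s_1>0$. By (19), all later blocks have $\bar x(A)$ in

$$K:=\{x:\|x-x^*\|\le3R_0,\ \varphi(x)\le R_0^2/(2s_1)\}.$$

By lower semicontinuity, $K$ is a compact subset of the open set $\operatorname{dom}f$. Thus $\nabla f$ is bounded and Lipschitz on some closed $\eta$-neighborhood of $K$. Since $A\ge s_1$, condition (23) holds for all $\lambda$ below a fixed $\lambda_*>0$.

In both cases Lemma 5 shows that each round contains finitely many blocks, and hence finitely many trials. By induction every round terminates. Lemma 5 also shows that all stepsizes are at least some $\lambda_{\min}>0$.

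*Proof of statement (a):* Combine (21), (22) and $W\succeq\frac12I$.

*Proof of statement (b):* By Lemma 2, for all $\mathbf Z\in\operatorname{dom}U$ and all $\mathbf Y$,

$$\mathcal L(\overline{\mathbf X}^k,\mathbf Y)-\mathcal L(\mathbf Z,\overline{\mathbf Y}^k)\le\frac{2\|\mathbf X^0-\mathbf Z\|^2+\alpha^2\|\mathbf Y\|^2}{2\alpha k}. \tag{24}$$

On $\mathcal B$ the numerator is at most $(R_0+3R_0)^2$, which gives (10).

Let $\Delta:=U(\overline{\mathbf X}^k)-U^*$ and $c:=\langle\mathbf Y^*,B\overline{\mathbf X}^k\rangle$. Inequality (24) at $(\mathbf X^*,0)$ bounds $\Delta$ from above. The saddle-point property gives $\Delta+c\ge0$, so $-\Delta\le\Delta+2c$. The latter is bounded by (24) at $(\mathbf X^*,2\mathbf Y^*)$. Finally, $B\overline{\mathbf X}^k=\alpha\mathbf Y^k/k$, and $\alpha\|\mathbf Y^k\|\le2R_0$ by (22). This proves (11).

*Proof of statement (c):* We subtract the energies of two cluster points, as in the proofs of point convergence of Nesterov's method [19], [20].

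By (a), (11) and lower semicontinuity, $\overline{\mathbf X}^k$ is bounded and its cluster points are consensual and optimal. Let $\mathbf Z,\mathbf Z'$ be two of them, and let $\mathbf V^k$ have rows $v_i(\alpha k)$. By Lemma 2, the sequences $E^k(\mathbf Z,\mathbf Y^*)$ and $E^k(\mathbf Z',\mathbf Y^*)$ are nonincreasing and nonnegative. From the definition of $\Gamma$,

$$\Gamma(s;\xi)-\Gamma(s;\xi')=\|v(s)-\xi\|^2-\|v(s)-\xi'\|^2 .$$

So the difference of the two energies equals $\langle\mathbf V^k+\mathbf X^k,\mathbf Z'-\mathbf Z\rangle$ plus a constant. This inner product therefore converges.

We claim that $\frac1k\sum_{t\le k}(\mathbf X^t-\mathbf V^t)\to0$. Fix an agent. By (17), $\int_0^\infty\|z-w\|^2/a<\infty$.

A stepsize doubles only after a block of length $a\ge\lambda$, so $\lambda\le\max\{\lambda^0,2A\}$. Hence $a\le\lambda+\sqrt{\lambda A}=\mathcal O(1+A)$. Kronecker's lemma gives $\frac1s\int_0^s\|z-w\|^2\to0$.

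For $\sigma$ in round $t$, let $A(\sigma)$ be the opening time of its block. Then

$$v(\alpha t)-w(\sigma)=\int_{A(\sigma)}^{\alpha t}\frac{z-w}a,\qquad \int_{A(\sigma)}^{\alpha t}\frac1a\le1+\frac\alpha{\lambda_{\min}} .$$

Since $A(\sigma)\to\infty$, Cauchy–Schwarz shows that $v(\alpha t)-w(\sigma)\to0$, uniformly over the round. Thus

$$x^t-v(\alpha t)=\frac1\alpha\int_{\alpha(t-1)}^{\alpha t}(z-w)+o(1),$$

and the claim follows.

Taking Cesàro means, we find that $\langle\overline{\mathbf X}^k,\mathbf Z'-\mathbf Z\rangle$ converges. Its limits along the two subsequences must agree, so $\mathbf Z=\mathbf Z'$.

*Proof of statement (d):* Lemmas 4(ii) and 5, with $\lambda_*=1/(2L_i)$ and $S=\alpha k$, give (13).

For (12), statement (c) and Lemma 3 show that $\bar x(A)\to x^\infty$. By (19), $\varphi(x^\infty)=0$. So $x^\infty$ minimizes $\varphi$, and $\nabla f(\bar x(A))\to g^*$. Fix $L>L_i^\infty$, and choose $\eta$ such that $\nabla f$ is $L$-Lipschitz within distance $2\eta$ of $x^\infty$. For all large $A$, condition (23) holds for every $\lambda\le1/(2L)$. Lemma 5 gives $n_i(k)\le8\sqrt{\alpha Lk}+\mathcal O(1)$. Letting $L\downarrow L_i^\infty$ finishes the proof. ∎

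## III. From private to shared tests

Algorithm 2 evaluates $f_i$ in every round because a transmitted vector cannot be taken back. With the global min-consensus of [1], the agents can undo a block together, and one test per block is enough.

Assume that $\operatorname{dom}f_i=\mathbb R^d$ for all $i$, and let $L:=\max_iL_i$. **Algorithm 3** is Algorithm 1 with three changes.

1. All agents start with $\lambda=\alpha$ and never double it.
2. A block opened at $A$ ends at $A+a$ or at the next multiple of $\alpha$, whichever comes first. The exception is when $A$ is a multiple of $\alpha$ and $a\ge\alpha$. Such a block ends at $A+\alpha\lfloor a/\alpha\rfloor$.
3. Trials are accepted provisionally, and (8) is checked only at the end of the block. The agents combine the outcomes by a one-bit min-consensus. If any test fails, they all restore their variables to time $A$ and halve $\lambda$.

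The blocks are now common to all agents. Call round $k$ *verified* if $k=0$ or an accepted block ends at $\alpha k$.

**Theorem 2.** *Under Assumptions 1–2 with finite-valued losses, Algorithm 3 satisfies (10) and (11) at every verified round $k\ge1$. Each verified round $k$ is followed by another within $1+\sqrt k$ rounds. Reaching a verified round $k\ge1$ takes*

$$\mathcal O\big(\sqrt{(1+\alpha L)k}\big)$$

*gradients, function values and min-consensus steps per agent, and $k+\mathcal O(\sqrt k+\log(2+\alpha L))$ vector exchanges. The constants are absolute.*

*Proof.* The nodes are now $0$ and the ends of accepted blocks. Inequalities (14), (16) and (17) do not use the test, and (15) holds at nodes. Hence (18), (22) and the proof of statement (b) apply at verified rounds.

A node strictly inside a round is preceded by a verified round boundary. The proof of Lemma 3 therefore carries over to the new nodes, provided $\|\bar x(\alpha t)-x^*\|\le\sqrt2R_0$ at verified rounds $t$. To check this, note that an accepted block covering several rounds has length at least $a/2$. By (16), (21) and (22) at its end, the mean of $z$ over it is within $\sqrt2R_0$ of $x^*$. All other rounds are verified, so (22) bounds their iterates in the same way.

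Now let $\lambda L\le\frac12$. Apply Lemmas 3 and 4(ii) to the successive rounds of the block. Inductively, every omitted test would have been passed, so the block is accepted. Consequently

$$\lambda\ge\lambda_{\min}:=\min\{\alpha,1/(4L)\},$$

and there are at most $\log_2(\alpha/\lambda_{\min})$ rejections.

A block with $\lambda=2^{-j}\alpha$ and $A\le\alpha k$ has $a/\alpha\le2^{-j}+2^{-j/2}\sqrt k$. This gives the spacing of the verified rounds. A rejection wastes at most $1+a/\alpha$ exchanges and occurs at most once for each $j$, which gives the exchange count.

An accepted block of length less than $a/2$ ends at a round boundary. The next accepted block then runs for at least half of its planned length, and so increases $\sqrt s$ by at least $\sqrt{\lambda_{\min}}/4$. Hence at most $8\sqrt{\alpha k/\lambda_{\min}}+1$ blocks are accepted by time $\alpha k$. Each block costs one gradient, two function values and one min-consensus. ∎

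## IV. Lower bounds

Take $m=2$, $\widetilde W=\frac12\mathbf 1\mathbf 1^\top$, $\mathbf X^0=0$, and let the dimension be arbitrary. We consider deterministic *zero-respecting* methods. In such a method, a query or output of an agent can have a nonzero coordinate only if that coordinate was nonzero in an earlier gradient or proximal answer. That answer must be the agent's own, or one the other agent obtained before their latest exchange.

Local computation, function values and the sharing of scalars are unrestricted. Algorithms 1 and 3 belong to this class.

For such a method, let $e_k(R,\rho)$ be the supremum of $|U(\mathbf X)-U^*|$ at its output $\mathbf X$ after $k$ exchanges. The supremum is over convex quadratic $f_i$, with $r_i=0$, that admit a saddle point with $\|\mathbf X^*\|\le R$ and $\|\mathbf Y^*\|\le\rho$. By (11), Algorithm 1 has

$$e_k(R,\rho)\le\frac{R^2}{\alpha k}+\frac{2\alpha\rho^2}{k}. \tag{25}$$

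**Theorem 3.** *The following hold for every deterministic zero-respecting method.*

**(a)** *For all $k\ge1$ and $R,\rho,\eta>0$,*

$$e_k(R,0)+e_k(\eta,\rho)\ge\frac{R\rho}{8(k+2)} .$$

*The same holds if the quadratics are the $r_i$ and $f_i=0$.*

**(b)** *For all $L,R>0$ and integers $n\ge0$, there is an instance with $L$-smooth $f_1$, $f_2=r_1=r_2=0$, $\|\mathbf X^*\|\le R$ and $\mathbf Y^*=0$, on which every output computed from at most $n$ gradients of $f_1$ satisfies*

$$U(\mathbf X)-U^*\ge\frac{3LR^2}{64(n+1)^2}.$$

Part (a) with $\eta=R$ gives $e_k(R,\rho)\ge R\rho/(48k)$, which matches (25) for the best $\alpha$. Lower bounds of order $1/k$ are known for linearly constrained problems [23].

Part (a) also shows that no method can tune $\alpha$ away. If a method achieves $e_k(R,0)\le R^2/(\alpha k)$ for all $R$, then maximizing over $R$ gives

$$e_k(\eta,\rho)\ge\frac{\alpha\rho^2}{2304\,k}\qquad\text{for every }\eta>0 .$$

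Thus the first term of (25) forces the second.

By part (b), the accuracy $R^2/(\alpha k)$ requires $n+1\ge\frac18\sqrt{3\alpha Lk}$. This matches the leading term of (13).

*Proof.* We use Nesterov's chain [21], divided between two agents as in [22]. For $\beta,\gamma,\kappa>0$ let

$$q_0(x)=\tfrac\beta2(x_1-\gamma)^2,\qquad q_j(x)=\tfrac\kappa2(x_j-x_{j+1})^2\ \ (1\le j<d),\qquad q_d(x)=\tfrac\kappa2x_d^2 ,$$

where subscripts on $x$ now denote coordinates.

*Proof of statement (a):* Let $d=k+2$. Give the even-numbered terms to agent 1 and the odd-numbered terms to agent 2. The *pinned* instance contains all terms, and the *free* instance omits $q_d$.

Each agent's terms involve disjoint sets of coordinates. Before the first exchange only coordinate 1 can become nonzero, and each exchange makes at most one further coordinate available. So all queries and outputs have $x_d=0$. The two instances then return identical answers. The method produces the same $\mathbf X$ on both, and $U(\mathbf X)$ is the same for both. The sum of its two errors is therefore at least the difference of the two optimal values.

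Choose $\gamma=R/\sqrt{2d}$ and $\beta=\rho/(2R)$. The free instance has $x^*=\gamma\mathbf 1$, $\|\mathbf X^*\|=R$, $\mathbf Y^*=0$ and $U^*=0$.

For the pinned instance put $\tau:=\gamma/(1/\beta+d/\kappa)$. Then

$$x_j^*=\frac{\tau(d+1-j)}\kappa,\qquad U^*=\frac{\tau\gamma}2 ,$$

and every entry of $\nabla U(\mathbf X^*)$ is $\pm\tau$. Here $B=\frac12(I-\widetilde W)$, so $\mathbf Y^*=-2\nabla U(\mathbf X^*)$ is a multiplier. It satisfies

$$\|\mathbf Y^*\|=2\tau\sqrt{2d}\le2\beta\gamma\sqrt{2d}=\rho .$$

As $\kappa\to\infty$, we have $\|\mathbf X^*\|\to0$ and $U^*\to\beta\gamma^2/2=R\rho/(8d)$. This proves (a).

*Proof of statement (b):* Let $f_1=\sum_{j=0}^dq_j$, with $\beta=\kappa=L/4$, $d=2n+1$ and $\gamma^2=3R^2/(4(n+1))$. Then $f_1$ is $L$-smooth and $x_j^*=\gamma(1-\frac j{d+1})$. Hence

$$\|\mathbf X^*\|^2\le\frac{2\gamma^2(d+1)}3=R^2,\qquad U^*=\frac{\beta\gamma^2}{4(n+1)} .$$

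After $n$ gradients, the output of agent 1 is supported on the first $n$ coordinates. The $n+1$ differences $\gamma-x_1,\dots,x_n-x_{n+1}$ then sum to $\gamma$, so $f_1(x)\ge\beta\gamma^2/(2(n+1))$ by Cauchy–Schwarz. Subtracting $U^*$ gives the claim. ∎
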